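# Separated K-Means for Panel Data with Groups of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear panel models in which slopes and time effects are shared within latent groups, some of which may be tiny. We make three contributions. First, we show that ordinary K-means can fail with small groups, even under the conditions of an existing consistency theorem. Second, we propose separated K-means, which searches only over partitions whose fitted groups are far apart. It recovers the number of groups and every membership, with no restriction on the number of groups or their relative sizes. If the groups are a fixed distance apart, order $\log N$ periods suffice, even with group-specific slopes, grouped fixed-effects and groups of two units, and the partition can be found in polynomial time. Third, we let the distances shrink and determine the minimax number of periods up to a constant factor. Group size affects this number only when groups must be told apart by their time effects.

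*Keywords*: Exact recovery, grouped fixed-effects, K-means, minimax rate, panel data, small groups

*JEL Codes*: C23, C38

## 1 Introduction

Latent groups let a panel model accommodate heterogeneity while pooling similar units. The standard estimator is least squares over both parameters and memberships, or K-means (Lin and Ng, 2012; Bonhomme and Manresa, 2015). The latter paper introduced time effects that vary freely across groups, called grouped fixed-effects (GFE). Most theory for this estimator and its alternatives requires every group to hold a fixed share of the $N$ units (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016; Dzemski and Okui, 2021; Chetverikov and Manresa, 2022).

Nishi (2025) points out that applications often violate this requirement, and lets the smallest group have size of order $N^\alpha$ with $\alpha<1$. His Theorem 1 states that K-means classifies all units correctly and yields asymptotically normal slopes. His Theorem 2 is the counterpart with GFE, for $\alpha>0$. Both take the number of groups to be fixed and known, and the groups to be a fixed distance apart. The number of periods $T$ must grow at least like a power of $N$, and must satisfy $N^{1-2\alpha}/T\to0$ if $\alpha<1/2$.

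We take this analysis further in three ways. First, we show that these conditions do not suffice for K-means, which can fail whenever $T=o(N^{1-\alpha})$. A theorem for short panels therefore needs a modified estimator.

Second, we obtain the conclusions of both theorems with no condition linking $T$ to the group sizes. We require the fitted groups to be separated and, with GFE, apply a degrees-of-freedom correction within each of them. The number of groups is unknown and may be proportional to $N$. Groups may be singletons without GFE and pairs with GFE. We thus also obtain a consistent estimator of the number of groups, which Nishi (2025, Remark 3) does not establish for his information criterion.

Third, we find how long the panel must be when groups are close. For two groups, let $\Delta_\theta$ be the distance between their slopes, $\Delta_\mu^2$ the mean squared difference of their time effects, and $n$ the smaller of their sizes. For bounded parameters and the processes of Section 4.3, all groups can be recovered if every pair satisfies

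$$
T\ \ge\ C\log N\cdot\min\left\{\frac1{\Delta_\theta^{2}},\ \ \frac1{\Delta_\mu^{2}}+\frac1{n\Delta_\mu^{4}}\right\}.\tag{1}
$$

For every $n$, no estimator can guarantee recovery if $C$ is replaced by a small constant. The results with GFE (Theorems 2–4) are our main contribution.

Earlier work on small groups covers parts of this model. Wang, Phillips and Su (2018), Mehrabani (2023) and Wang and Zhu (2024) have no GFE. In that case each unit's slope can be estimated from its own time series, and thresholding distances between these estimates, as in Vogt and Linton (2017), attains the rate of our Theorem 1. With GFE such estimates do not exist. The closest work is Mugnier (2022), who allows GFE and groups of two. His main results assume a common slope, a preliminary estimator of it, and fixed separation, with heterogeneous slopes discussed as an extension. We borrow his use of pairwise differences and of their inner products with the data of third units.

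The second expression in (1) has precedents for mixtures without regressors. See Ndaoud (2022) for two components, and Chen and Yang (2021) and Even, Giraud and Verzelen (2024) for several. The preprint arXiv:2612.33677 gives a condition for Gaussian mixtures that, like (1), depends on the sizes of each pair of clusters. Our degrees-of-freedom correction amounts to deleting the diagonal of a Gram matrix, as in Ndaoud (2022), and Royer (2017) corrects the same bias of K-means in another way. The preference of K-means for balanced partitions is well known (Kearns, Mansour and Ng, 1997), as is the idea of keeping components apart (Petralia, Rao and Dunson, 2012). To our knowledge, no earlier result gives (1) with group-specific slopes, unknown heteroskedasticity and serial correlation, and an unknown number of groups of arbitrary sizes.

Section 2 introduces the model and the estimator. Sections 3 and 4 treat models without and with GFE. Section 5 gives lower bounds, and Section 6 concludes. Proofs are in the appendices.

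**Notation**: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $[N]=\{1,\dots,N\}$, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. A bar with subscript $S$ denotes an average over the units in $S$. Limits are taken as $N,T\to\infty$, and "w.p.a.1" means with probability approaching one.

## 2 Model and Assumptions

### 2.1 Model and the separated K-means estimator

We begin with

$$
y_{it}=x_{it}'\theta^0_{k_i^0}+\varepsilon_{it},\qquad i\in[N],\ t\in[T],\tag{2}
$$

where $x_{it}\in\mathbb R^p$, $p$ is fixed, and $k_i^0\in[K^0]$. Stacking over $t$ gives $y_i$, $X_i$ and $\varepsilon_i$. Group $k$ is the set $G_k^0$, of size $N_k^0\ge1$, and $\mathcal G^0$ is the partition of $[N]$ into groups. The slopes, the memberships and $K^0$ are nonrandom and may depend on $(N,T)$.

We call the members of a candidate partition $\mathcal S$ *cells*. For $S\subset[N]$, let $\widehat\theta_S$ be the pooled OLS estimator on $S$ and $\mathrm{SSR}(S)$ its sum of squared residuals. K-means minimizes $\sum_{S\in\mathcal S}\mathrm{SSR}(S)$ over partitions with at most $K$ cells. Given a threshold $h>0$, *separated K-means* is

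$$
\widehat{\mathcal G}\in\arg\min_{\mathcal S}\Big\{\sum_{S\in\mathcal S}\mathrm{SSR}(S)\ :\ T\|\widehat\theta_S-\widehat\theta_{S'}\|^2\ge h\ \text{ for all distinct }S,S'\in\mathcal S\Big\}.\tag{3}
$$

The number of cells is free, and the partition with one cell is always feasible. Let $\widehat K$ be the number of cells of $\widehat{\mathcal G}$, $\widehat\theta_k$ the OLS estimator on its $k$th cell, and $\widehat\sigma^2=(NT)^{-1}\sum_{S\in\widehat{\mathcal G}}\mathrm{SSR}(S)$. Statements about individual groups hold after relabeling.

### 2.2 Assumptions

**Assumption 1.** There are constants $c,M>0$ and a nonrandom sequence $L=L_{NT}>0$ such that, w.p.a.1, for all $i$:

(a) the eigenvalues of $T^{-1}X_i'X_i$ lie in $[c,M]$;

(b) $\|X_i'\varepsilon_i\|^2\le MTL$.

The sequence $L$ measures the largest noise across units. With light tails one can take $L=\log N$ (Proposition 2). Dependence across units is unrestricted. The next assumption is needed only for limit distributions.

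**Assumption 2 (for group $k$).** $(N_k^0T)^{-1}\sum_{i\in G_k^0}X_i'X_i\stackrel p\to\Sigma_k$, which is positive definite, and $(N_k^0T)^{-1/2}\sum_{i\in G_k^0}X_i'\varepsilon_i\stackrel d\to N(0,\Omega_k)$.

## 3 Asymptotic Results without GFE

### 3.1 Failure of ordinary K-means

**Proposition 1.** *In model (2), let $p=1$, $K^0=2$, $\theta_1^0=0$ and $\theta_2^0=1$. Let the $x_{it}$ be symmetric random signs and the $\varepsilon_{it}$ standard normal, all independent. If $N_2^0T/N\to0$, then w.p.a.1 K-means with $K=2$ does not return $\mathcal G^0$. The same holds if slopes are restricted to $[-2,2]$, or if GFE are added to the fitted model.*

For $\alpha\in(0,1)$, take $N_2^0\asymp N^\alpha$ and $T\asymp N^\gamma$ with $(1-2\alpha)_+<\gamma<1-\alpha$. This design satisfies Assumptions 1–3 of Nishi (2025), so it contradicts part (i) of his Theorem 1. The gap is in his Lemma A.1, which bounds $(NT)^{-1}\sum_i\varepsilon_i'X_i(\theta^0_{k_i^0}-\theta_{k_i})$ by $O_p((NT)^{-1/2})$ uniformly over slopes and memberships. Assigning the slopes $\pm1$ according to the sign of $X_i'\varepsilon_i$ makes this quantity of order $T^{-1/2}$.

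K-means fails here because cutting the large group in two gains more than ignoring the small group loses. The two halves have nearly equal slopes, so the constraint in (3) excludes this solution.

### 3.2 Consistency and asymptotic normality when $K^0$ is unknown

**Theorem 1.** *Consider model (2) under Assumption 1. There is a constant $\lambda_0$, depending only on $c$ and $M$, such that if*

$$
h\ge\lambda_0L\qquad\text{and}\qquad T\|\theta_k^0-\theta_l^0\|^2\ge4h\ \text{ for all }k\ne l,
$$

*then the following hold.*

*(i) $P(\widehat{\mathcal G}=\mathcal G^0)\to1$. In particular, $\widehat K=K^0$ w.p.a.1.*

*(ii) $\sqrt{N_k^0T}(\widehat\theta_k-\theta_k^0)\stackrel d\to N(0,\Sigma_k^{-1}\Omega_k\Sigma_k^{-1})$ for each group satisfying Assumption 2.*

*(iii) If $K^0$ is fixed and all groups satisfy Assumption 2, then $\widehat\sigma^2=(NT)^{-1}\sum_i\|\varepsilon_i\|^2+O_p((NT)^{-1})$.*

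Suppose that Assumptions 2(f), (i) and (j) of Nishi (2025) hold and that $N/T^\nu\to0$ for some $\nu>0$. A union bound then gives Assumption 1 with some $L=o(T)$. If the slopes are at least $\Delta$ apart, Theorem 1 applies with $h=\tau T$ for any fixed $\tau\in(0,\Delta^2/4]$. All three conclusions of his Theorem 1 thus hold for separated K-means, for every $\alpha\ge0$ and without knowledge of $K^0$.

## 4 Models with GFE

We now let

$$
y_{it}=x_{it}'\theta^0_{k_i^0}+\mu^0_{k_i^0t}+\varepsilon_{it},\tag{4}
$$

where the vectors $\mu_k^0\in\mathbb R^T$ are nonrandom. The squared distance between two groups is

$$
D_{kl}=T\|\theta_k^0-\theta_l^0\|^2+\|\mu_k^0-\mu_l^0\|^2 .
$$

### 4.1 Assumptions and results for separated K-means

For $|S|\ge2$, let $(\widehat\theta_S,\widehat\mu_S)$ minimize $\sum_{i\in S}\|y_i-X_i\theta-\mu\|^2$, and let $\mathrm{SSR}(S)$ now denote this minimum. Fitting $T$ time effects to a small cell absorbs much of its noise. This makes the cell appear both to fit well and to be far from the others. We correct both effects by defining

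$$
F(S)=\frac{|S|}{|S|-1}\mathrm{SSR}(S),\qquad Q(\mathcal S)=\sum_{S\in\mathcal S}F(S),
$$

$$
\widehat D(S,S')=T\|\widehat\theta_S-\widehat\theta_{S'}\|^2+\|\widehat\mu_S-\widehat\mu_{S'}\|^2-\frac{F(S)}{|S|^2}-\frac{F(S')}{|S'|^2}.
$$

Given a threshold function $h(\cdot)$, let $\widehat{\mathcal G}$ minimize $Q$ over the partitions whose cells have at least two units and satisfy

$$
\widehat D(S,S')\ge h(|S|\wedge|S'|)\quad\text{for all distinct cells }S,S'.\tag{5}
$$

The estimators $\widehat K$, $\widehat\theta_k$, $\widehat\mu_k$ and $\widehat\sigma^2$ are computed from $\widehat{\mathcal G}$ as before.

Write $\theta_{(i)}$ and $\mu_{(i)}$ for the true parameters of unit $i$, and set

$$
s_i(\theta)=X_i(\theta_{(i)}-\theta)+\mu_{(i)},\qquad
w_{ij}(\theta)=T\|\theta_{(i)}-\theta\|^2+T\|\theta_{(j)}-\theta\|^2+\|\mu_{(i)}-\mu_{(j)}\|^2,
$$

$$
W(S)=\sum_{i,j\in S,\ i\ne j}\varepsilon_i'\varepsilon_j,\qquad\rho(n)=L+\sqrt{TL/n}.
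$$

**Assumption 1′.** Every group has at least two units. There are constants $c,M>0$ and a nonrandom sequence $L>0$ such that the following hold together w.p.a.1.

(a) For all $i\ne j$ and all $\theta$, $\ \|X_i\|^2\le MT$ and $\|s_i(\theta)-s_j(\theta)\|^2\ge c\,w_{ij}(\theta)$.

(b) For all $i,j,k,l$, $\ \|X_j'\varepsilon_i\|^2\le MTL$ and $|\varepsilon_i'(\mu_k^0-\mu_l^0)|^2\le ML\|\mu_k^0-\mu_l^0\|^2$.

(c) For all nonempty $S\subset[N]$, all $i\in[N]$ and all $G\in\mathcal G^0$,
$$
|W(S)|\le M|S|^2\rho(|S|),\qquad\Big|\sum_{j\in G\setminus\{i\}}\varepsilon_i'\varepsilon_j\Big|\le M|G|\rho(|G|).
$$

Part (a) is a rank condition on pairs of units. It replaces Assumption 2′(f′) of Nishi (2025), which concerns single units and cannot hold, because it asks $p+T$ vectors in $\mathbb R^T$ to be linearly independent.

Part (c) limits correlation across units. Some limit is needed, since two units that share an error component look like a group of two. The condition holds whenever $\max_{i\ne j}|\varepsilon_i'\varepsilon_j|\le ML$. For independent units with light tails it holds with the much smaller value $L=\log N$ (Proposition 2).

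**Assumption 2′ (for group $k$).** Assumption 2 holds with $X_i-\overline X_{G_k^0}$ in place of $X_i$, with limits $\Sigma_k^*$ and $\Omega_k^*$.

**Theorem 2.** *Consider model (4) under Assumption 1′. There is a constant $\lambda_0$, depending only on $c$ and $M$, such that if*

$$
h(n)\ge\lambda_0\rho(n)\ \text{ for all }n\ge2\qquad\text{and}\qquad D_{kl}\ge4h(N_k^0\wedge N_l^0)\ \text{ for all }k\ne l,\tag{6}
$$

*then the following hold.*

*(i) $P(\widehat{\mathcal G}=\mathcal G^0)\to1$. In particular, $\widehat K=K^0$ w.p.a.1.*

*(ii) $\sqrt{N_k^0T}(\widehat\theta_k-\theta_k^0)\stackrel d\to N(0,\Sigma_k^{*-1}\Omega_k^*\Sigma_k^{*-1})$ for each group satisfying Assumption 2′.*

*(iii) If such a group also satisfies $\overline x_{G_k^0,t}=O_p(1)$ and $\sqrt{N_k^0}\,\overline\varepsilon_{G_k^0,t}\stackrel d\to N(0,\omega_{kt})$, then $\sqrt{N_k^0}(\widehat\mu_{kt}-\mu_{kt}^0)\stackrel d\to N(0,\omega_{kt})$.*

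*(iv) If $K^0$ is fixed, and all groups satisfy Assumption 2′ and $N_k^0\|\overline\varepsilon_{G_k^0}\|^2=O_p(T)$, then $\widehat\sigma^2=(NT)^{-1}\sum_i\|\varepsilon_i\|^2+O_p(N^{-1})$.*

Condition (6) involves neither $K^0$ nor the ratios of group sizes. With $h=\lambda_0\rho$, the estimator needs no information on the sizes, and the presence of a tiny group does not raise the separation required between two large groups. The proof of (i) is deterministic: $\widehat{\mathcal G}=\mathcal G^0$ in every sample in which (a)–(c) hold.

### 4.2 Groups that differ in their slopes

Theorem 2 treats the $p$ slopes and the $T$ time effects alike. Smaller differences in slopes can be detected if a wrong slope leaves residual differences that are correlated with some unit's regressors.

**Assumption 3.** W.p.a.1, for all $i\ne j$ and all $\theta$,
$$
\max_{r\in[N]}\|X_r'\{s_i(\theta)-s_j(\theta)\}\|\ge cT\|\theta_{(i)}-\theta\|-M\sqrt{TL}.
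$$

Fix $\lambda>0$. Say that a set $S$ with $|S|\ge2$ *passes* if

$$
\max_{r\in[N]}\ \max_{i,j\in S}\big\|X_r'\{y_i-y_j-(X_i-X_j)\widehat\theta_S\}\big\|^2\le\sqrt\lambda\,TL .
$$

Let $\widetilde{\mathcal G}$ minimize $Q$ over the partitions in which every cell passes and any two cells satisfy

$$
T\|\widehat\theta_S-\widehat\theta_{S'}\|^2\ge\lambda L\qquad\text{or}\qquad\widehat D(S,S')\ge\lambda\rho(|S|\wedge|S'|).\tag{7}
$$

If there is no such partition, let $\widetilde{\mathcal G}$ have one cell.

**Theorem 3.** *Consider model (4) under Assumptions 1′ and 3, and let $\lambda$ exceed a constant depending only on $c$ and $M$. If every pair $k\ne l$ satisfies*

$$
T\|\theta_k^0-\theta_l^0\|^2\ge4\lambda L\qquad\text{or}\qquad\|\mu_k^0-\mu_l^0\|^2\ge4\lambda\rho(N_k^0\wedge N_l^0),\tag{8}
$$

*then conclusions (i)–(iv) of Theorem 2 hold for $\widetilde{\mathcal G}$. If every pair satisfies the first inequality, then w.p.a.1 the two-unit sets that pass are exactly those contained in a group.*

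### 4.3 Primitive conditions

**Proposition 2.** *Let $X_i=\Lambda_i+V_i$ with $\Lambda_i$ nonrandom. Suppose that, for constants $c_0,M_0>0$:*

*(a) $\varepsilon_i$ and each column of $V_i$ have the form $A\eta_i$, where the nonrandom matrix $A$ may depend on the unit and the column, and $\|A\|\le M_0$;*

*(b) the entries of the vectors $\eta_1,\dots,\eta_N$ are independent, with mean zero and sub-Gaussian norm at most $M_0$;*

*(c) $\|\Lambda_i\|^2\le M_0T$, $\ E[V_i'\varepsilon_i]=0$, and the eigenvalues of $E[V_i'V_i]$ are at least $c_0T$.*

*There are constants $c,M,C$, depending only on $(c_0,M_0,p)$, such that the following hold with $L=\log N$ whenever $T\ge C\log N$. Assumption 1 is satisfied. Assumption 1′ is satisfied if every group has at least two units. Assumption 3 is satisfied if, in addition, $\Lambda_i$ is constant within groups and $\max_k\|\mu_k^0\|^2\le M_0T$.*

These conditions allow heteroskedasticity and serial correlation that differ across units. They also allow a lagged outcome in a stable dynamic model with serially uncorrelated errors. The means $\Lambda_i$ may be related to the GFE in any way. A grouped structure for the regressors, which we need only for Theorem 3, is also used by Chetverikov and Manresa (2022).

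Solving (8) for $T$ with $L=\log N$ gives (1). When the groups are a fixed distance apart, so that $D_{kl}\ge\Delta^2T$, Theorem 2 needs only $T\ge C\log N$ for a large constant $C$. If moreover $\log N=o(T)$, the constant threshold $h=T^{3/4}(\log N)^{1/4}$ eventually satisfies (6), and it involves no unknown quantity.

### 4.4 Computation

Like K-means, the estimators above solve combinatorial problems. The following procedure avoids the search.

**Algorithm 1.**

1. Find a permutation $\pi$ of $[N]$ without fixed points that minimizes $\sum_iF(\{i,\pi(i)\})$. Set $S_i=\{i,\pi(i)\}$.
2. Link $i$ and $j$ if $S_i\cap S_j\ne\emptyset$ or $\widehat D(S_i,S_j)<h(2)$.
3. Return the connected components.

Step 1 is a linear assignment problem, so the algorithm takes $O(N^2T+N^3)$ operations. It uses no preliminary estimate of the slopes.

**Proposition 3.** *Consider model (4) under Assumption 1′. Suppose that $h(2)\ge\lambda_0\rho(2)$, for a large enough $\lambda_0$ depending only on $c$ and $M$, and that $D_{kl}\ge4h(2)$ for all $k\ne l$. Then Algorithm 1 returns $\mathcal G^0$ w.p.a.1.*

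This covers fixed separation and, more generally, $D_{kl}\ge C\sqrt{T\log N}$ in the setting of Proposition 2. When all groups are separated by their slopes, the last statement of Theorem 3 gives a polynomial-time procedure at the optimal rate.

## 5 Lower Bounds

In this section $L=\log N$, $p=1$, $K^0=2$, $\theta_1^0=0$ and $\mu_1^0=0$. The regressors are standard normal, the errors are centered normal, and all are independent. The estimator may use these facts and the two group sizes.

**Theorem 4.** *Fix $\kappa\in(0,1/4]$ and any estimator of $\mathcal G^0$.*

*(i) Consider model (2) with unit error variances, $N_2^0=n\in[1,N/2]$ and $T(\theta_2^0)^2=\kappa L$. For some memberships, the estimator is correct with probability at most $3\kappa+o(1)$.*

*(ii) Consider model (4) with unit error variances, $N_2^0=n\in[2,N/2]$ and $T(\theta_2^0)^2=\kappa L$. For some memberships and some $\mu_2^0$ with $\kappa\rho(n)\le\|\mu_2^0\|^2\le3\kappa\rho(n)$, the estimator is correct with probability at most $3\kappa+o(1)$.*

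*(iii) Consider model (4) with $N_2^0=1$ and $\theta_2^0=0$. For some memberships, some error variances in $\{1,2\}$ and some $\mu_2^0$ with $T/2\le\|\mu_2^0\|^2\le3T/2$, the estimator is correct with probability $o(1)$.*

These designs satisfy (a)–(c) of Proposition 2. Hence the separation conditions of Theorems 1–3 are minimax optimal up to constants, for every size $n$ of the smallest group. Part (iii) shows that the requirement of two units per group in Theorems 2 and 3 cannot be dropped.

## 6 Conclusion

Ordinary K-means needs a long panel to find a small group, but this is a property of the method. Once the fitted groups are kept apart, groups of any size can be recovered from order $\log N$ periods under fixed separation, and (1) gives the minimax length when the separation shrinks.

Our constants are not sharp, and attaining the optimal rate requires a threshold that depends on $c$ and $M$. Letting $\lambda$ diverge slowly avoids this dependence at an arbitrarily small cost in the rate. We have not shown that the optimal rate is attainable in polynomial time in every regime, and we have not studied finite-sample performance.

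## References

Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83.

Chen, X. and Y. Yang (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Transactions on Information Theory* 67.

Chetverikov, D. and E. Manresa (2022). Spectral and post-spectral estimators for grouped panel data models. arXiv:2212.13324.

Dzemski, A. and R. Okui (2021). Convergence rate of estimators of clustered panel models with misclassification. *Economics Letters* 203.

Even, B., C. Giraud and N. Verzelen (2024). Computation-information gap in high-dimensional clustering. *Conference on Learning Theory*.

Kearns, M., Y. Mansour and A. Ng (1997). An information-theoretic analysis of hard and soft assignment methods for clustering. *Uncertainty in Artificial Intelligence*.

Lin, C.-C. and S. Ng (2012). Estimation of panel data models with parameter heterogeneity when group membership is unknown. *Journal of Econometric Methods* 1.

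Mehrabani, A. (2023). Estimation and identification of latent group structures in panel data. *Journal of Econometrics* 235.

Mugnier, M. (2022). A simple and computationally trivial estimator for grouped fixed effects models. arXiv:2203.08879.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics* 50.

Nishi, M. (2025). K-means panel data clustering in the presence of small groups. arXiv:2508.15408.

Petralia, F., V. Rao and D. Dunson (2012). Repulsive mixtures. *Advances in Neural Information Processing Systems* 25.

Royer, M. (2017). Adaptive clustering through semidefinite programming. *Advances in Neural Information Processing Systems* 30.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

*Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components* (2026). arXiv:2612.33677.

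Su, L., Z. Shi and P. C. B. Phillips (2016). Identifying latent structures in panel data. *Econometrica* 84.

Vogt, M. and O. Linton (2017). Classification of non-parametric regression functions in longitudinal data models. *Journal of the Royal Statistical Society B* 79.

Wang, W., P. C. B. Phillips and L. Su (2018). Homogeneity pursuit in panel data models: theory and application. *Journal of Applied Econometrics* 33.

Wang, W. and Z. Zhu (2024). Homogeneity and sparsity analysis for high-dimensional panel data models. *Journal of Business & Economic Statistics* 42.

## Appendix A: Proofs for Section 3

**Proof of Proposition 1.** Given the regressors, the SSR of the true partition is at least $\sum_i\|\varepsilon_i\|^2$ minus a chi-squared variable with at most $2(T+1)$ degrees of freedom. This variable is $o_p(N)$, because $T=o(N)$.

The variables $\xi_i=X_i'\varepsilon_i/\sqrt T$ are independent standard normal. Give unit $i$ the slope $\mathrm{sign}(\xi_i)/(2\sqrt T)$, and set any time effects to zero. This uses two cells, and the resulting SSR minus $\sum_i\|\varepsilon_i\|^2$ is

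$$
\sum_{i\in G_1^0}\big(\tfrac14-|\xi_i|\big)+O_p(N_2^0T)=-\big(\sqrt{2/\pi}-\tfrac14\big)N+o_p(N).
$$

So w.p.a.1 the true partition is not a minimizer. ∎

**Proof of Theorem 1.** (i) Work on the event of Assumption 1. Let $\psi_i(\theta)=\|y_i-X_i\theta\|^2-\|\varepsilon_i\|^2$ and $w_i(\theta)=T\|\theta-\theta^0_{k_i^0}\|^2$. The quadratic part of $\psi_i$ lies in $[cw_i,Mw_i]$, and the linear part is at most $2\sqrt{MLw_i}$ in absolute value. Hence, for some $C_1=C_1(c,M)$,

$$
\tfrac c2w_i-C_1L\le\psi_i\le C_1(w_i+L).
$$

Put $w_0=4C_1L/c$, so that $\psi_i\ge cw_i/4>0$ whenever $w_i\ge w_0$. Choose $\lambda_0$ so large that $h/4\ge w_0$ and $ch/16>C_1(w_0+L)$.

For a true group $G=G_k^0$ we have $\sum_{i\in G}\psi_i(\widehat\theta_G)\le\sum_{i\in G}\psi_i(\theta_k^0)=0$. Thus $T\|\widehat\theta_G-\theta_k^0\|^2<w_0\le h/4$, and $\mathcal G^0$ is feasible by the triangle inequality.

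Let $\mathcal S\ne\mathcal G^0$ be feasible, and let $S(i)$ be the cell of $i$. Call $i$ *near* if $w_i(\widehat\theta_{S(i)})<h/4$, and *far* otherwise. Two near units in one group share a cell, by the constraint in (3). Two near units in one cell share a group, by the separation of the true slopes. Since $\mathcal S\ne\mathcal G^0$, some unit is far.

We choose a slope $\theta_k^*$ for each group. If $G_k^0$ has near units and their cell $S$ satisfies $T\|\widehat\theta_S-\theta_k^0\|^2<w_0$, take $\theta_k^*=\widehat\theta_S$. Otherwise take $\theta_k^*=\theta_k^0$. In both cases every near unit of $G_k^0$ has $\psi_i(\theta_k^*)\le\psi_i(\widehat\theta_{S(i)})$, and every far unit has

$$
\psi_i(\theta_k^*)\le C_1(w_0+L)<ch/16\le\psi_i(\widehat\theta_{S(i)}).
$$

Summing over $i$ shows that $\mathcal G^0$ has a strictly smaller SSR than $\mathcal S$.

(ii), (iii) Put $A_k=\sum_{i\in G_k^0}X_i'X_i$ and $b_k=\sum_{i\in G_k^0}X_i'\varepsilon_i$. When $\widehat{\mathcal G}=\mathcal G^0$, we have $\widehat\theta_k-\theta_k^0=A_k^{-1}b_k$ and $NT\widehat\sigma^2=\sum_i\|\varepsilon_i\|^2-\sum_kb_k'A_k^{-1}b_k$. Both claims follow from Assumption 2. ∎

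## Appendix B: Proofs for Section 4

Except in the proof of Proposition 2, we work on the event of Assumption 1′, and the constants $C,C_1,C_2,C_3$ depend only on $c$ and $M$. We use that $\rho\ge L$, that $\rho(n)$ decreases in $n$, that $n\rho(n)$ increases in $n$, and that $\rho(n)\le\sqrt2\rho(2n)$.

Define
$$
\psi_{ij}(\theta)=\|s_i(\theta)-s_j(\theta)\|^2+2\{s_i(\theta)-s_j(\theta)\}'(\varepsilon_i-\varepsilon_j).
$$
By parts (a) and (b) of the assumption, the first term lies in $[cw_{ij},Cw_{ij}]$ and the second is at most $C\sqrt{Lw_{ij}}$ in absolute value. Therefore, with $w_0=4C_1L/c$,

$$
\tfrac c2w_{ij}-C_1L\le\psi_{ij}\le C_1(w_{ij}+L),\qquad\text{and}\qquad\psi_{ij}\ge\tfrac c4w_{ij}\ \text{ if }w_{ij}\ge w_0.\tag{B.1}
$$

For $|S|=n\ge2$, let
$$
\Psi(S,\theta)=\frac1{n-1}\sum_{\{i,j\}\subset S}\psi_{ij}(\theta),\qquad\Psi(S)=\min_\theta\Psi(S,\theta),\qquad U(S)=\frac{W(S)}{n-1},
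$$
where the sum is over unordered pairs of distinct units. Apply the identity $\sum_{\{i,j\}}\|u_i-u_j\|^2=n\sum_i\|u_i-\overline u\|^2$ to $u_i=y_i-X_i\theta=s_i(\theta)+\varepsilon_i$. It shows that $\widehat\theta_S$ minimizes $\Psi(S,\cdot)$ and that

$$
F(S)=\sum_{i\in S}\|\varepsilon_i\|^2+H(S),\qquad H(S)=\Psi(S)-U(S).\tag{B.2}
$$

By part (c), $|U(S)|\le2Mn\rho(n)$.

We measure how badly $S$ fits a member $i$ by
$$
e_i(S)=\frac1{n-1}\sum_{j\in S\setminus\{i\}}w_{ij}(\widehat\theta_S),
$$
and put $z_i(S)=(e_i(S)-w_0)_+$ and $Z(S)=\sum_{i\in S}z_i(S)$. By convexity,

$$
\frac1{n-1}\sum_{\{i,j\}\subset S}\big(w_{ij}(\widehat\theta_S)-w_0\big)_+\ge\tfrac12Z(S).\tag{B.3}
$$

If $S\subset G_k^0$, then $\Psi(S)\le\Psi(S,\theta_k^0)=0$, and the $w_{ij}(\widehat\theta_S)$ are all equal. By (B.1),

$$
\Psi(S)\le0\quad\text{and}\quad e_i(S)<w_0\qquad\text{whenever $S$ lies in one group.}\tag{B.4}
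$$

For a partition $\mathcal S$, let $S(i)$ and $G(i)$ be the cell and the group of unit $i$. Call a cell $S$ and a group $G$ *matched* if $|S\cap G|>(|S|\vee|G|)/2$. Each cell and each group has at most one match. Let $\mathcal J$ be the set of units $i$ for which $S(i)$ and $G(i)$ are not matched, and put

$$
R=\sum_{i\in\mathcal J}\rho\big(|S(i)|\wedge|G(i)|\big).
$$

If $\mathcal J$ is empty, each cell meets only one group and each group meets only one cell. Hence $R>0$ whenever $\mathcal S\ne\mathcal G^0$.

**Lemma B.1.** *Let $\beta>0$ and $z_1,\dots,z_N\ge0$. Suppose that $z_i+z_j\ge\beta\rho(|G(i)|)$ for all $i$ and all $j\in S(i)\setminus G(i)$, and that $z_i+z_j\ge\beta\rho(|S(i)|)$ for all $i$ and all $j\in G(i)\setminus S(i)$. Then $\beta R\le5\sum_iz_i$.*

**Proof.** Let $i\in\mathcal J$. If $|S(i)|\ge|G(i)|$, then $S(i)\setminus G(i)$ contains at least half of $S(i)$. Averaging the first hypothesis over this set gives $\beta\rho(|G(i)|)\le z_i+2\overline z_{S(i)}$. Otherwise the second hypothesis gives $\beta\rho(|S(i)|)\le z_i+2\overline z_{G(i)}$ in the same way. Thus $\beta R\le\sum_{i=1}^N(z_i+2\overline z_{S(i)}+2\overline z_{G(i)})=5\sum_iz_i$. ∎

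**Lemma B.2.** *Let $S$ and $S'$ be disjoint sets with at least two units each, and set $D_{kk}=0$.*

*(i) If $i\in G_k^0$ and $j\in G_l^0$ both lie in $S$, then $D_{kl}\le2\{e_i(S)+e_j(S)\}$.*

*(ii) There is $C_2\ge2$ such that, if $i\in S\cap G_k^0$ and $j\in S'\cap G_l^0$, then*
$$
|\widehat D(S,S')-D_{kl}|\le\tfrac12D_{kl}+C_2\{e_i(S)+e_j(S')+\rho(|S|\wedge|S'|)\}.
$$

**Proof.** (i) Let $\overline\mu$ be the average of $\mu_{(r)}$ over $r\in S$. By Jensen's inequality, $T\|\theta_{(i)}-\widehat\theta_S\|^2+\|\mu_{(i)}-\overline\mu\|^2\le e_i(S)$, and likewise for $j$. The triangle inequality gives the claim.

(ii) Let $n=|S|$ and $t_r=T\|\theta_{(r)}-\widehat\theta_S\|^2+\|\mu_{(r)}-\mu_{(i)}\|^2$ for $r\in S$. Then $t_i\le e_i(S)$, and $t_r\le w_{ir}(\widehat\theta_S)$ for $r\ne i$. So $\overline t_S\le e_i(S)$. We have $\widehat\mu_S=\mu_k^0+d_S+\overline\varepsilon_S$, where

$$
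d_S=\frac1n\sum_{r\in S}\{X_r(\theta_{(r)}-\widehat\theta_S)+\mu_{(r)}-\mu_{(i)}\}.
$$

The $r$th summand has norm at most $C\sqrt{t_r}$, and its inner product with the error vector of any unit is at most $C\sqrt{Lt_r}$ in absolute value. Hence

$$
T\|\widehat\theta_S-\theta_k^0\|^2+\|d_S\|^2\le Ce_i(S),\qquad\max_{r\in[N]}|\varepsilon_r'd_S|\le C\sqrt{Le_i(S)}.\tag{B.5}
$$

Since $n^2\|\overline\varepsilon_S\|^2=\sum_{r\in S}\|\varepsilon_r\|^2+W(S)$, (B.2) gives $\|\overline\varepsilon_S\|^2-F(S)/n^2=U(S)/n-\Psi(S)/n^2$. Also $w_{rr'}(\widehat\theta_S)\le2(t_r+t_{r'})$, so (B.1) gives $|\Psi(S)|\le Cn\{e_i(S)+L\}$. Therefore

$$
\big|\,\|\overline\varepsilon_S\|^2-F(S)/n^2\big|\le C\{e_i(S)+\rho(n)\}.\tag{B.6}
$$

The bounds (B.5) and (B.6) hold for $(S',j,l)$ as well. Next,

$$
|\overline\varepsilon_S'\overline\varepsilon_{S'}|\le3M\rho(|S|\wedge|S'|).\tag{B.7}
$$

If $|S'|=n$, this follows from $2n^2\overline\varepsilon_S'\overline\varepsilon_{S'}=W(S\cup S')-W(S)-W(S')$. If $|S'|>n$, average that case over the subsets of $S'$ of size $n$. The case $|S'|<n$ is symmetric.

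Put $u=\mu_k^0-\mu_l^0+d_S-d_{S'}$ and $e=e_i(S)+e_j(S')$. Then

$$
\begin{aligned}
\widehat D(S,S')={}&\big\{T\|\widehat\theta_S-\widehat\theta_{S'}\|^2+\|u\|^2\big\}+2u'(\overline\varepsilon_S-\overline\varepsilon_{S'})-2\overline\varepsilon_S'\overline\varepsilon_{S'}\\
&+\big\{\|\overline\varepsilon_S\|^2-F(S)/|S|^2\big\}+\big\{\|\overline\varepsilon_{S'}\|^2-F(S')/|S'|^2\big\}.
\end{aligned}
$$

By (B.5), the first term is within $C(\sqrt{D_{kl}e}+e)$ of $D_{kl}$. By (B.5) and part (b) of the assumption, the second is at most $C\sqrt L(\sqrt{D_{kl}}+\sqrt e)$ in absolute value. The remaining terms are bounded by (B.6) and (B.7). The arithmetic–geometric mean inequality completes the proof. ∎

**Lemma B.3.** *Let $|S|\ge2$.*

*(i) $H(S)\ge\frac c8Z(S)-C_3|S|\rho(|S|)$. If $S$ lies in one group, then also $H(S)\le C_3|S|\rho(|S|)$.*

*(ii) If $S$ is matched with a group $G$, then $H(S)-H(G)\ge\frac c8Z(S)-C_3|S\triangle G|\,\rho(|S|\vee|G|)$.*

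**Proof.** Part (i) follows from (B.1), (B.3), (B.4) and the bound on $U(S)$.

For (ii), let $n=|S|$, $g=|G|$ and $m=|S\triangle G|$. If $m=0$, the claim follows from (B.4), so assume $m\ge1$. Matching implies $g/2<n<2g$ and $m<g$. Since $|n-g|\le m$,

$$
\Big|\frac1{n-1}-\frac1{g-1}\Big|\le\frac{8m}{g^2}.\tag{B.8}
$$

We first compare $U(S)$ with $U(G)$. Let $\Gamma$ be the $N\times N$ matrix with off-diagonal entries $\varepsilon_i'\varepsilon_j$ and zero diagonal, so that $W(S)=1_S'\Gamma1_S$. With $v=1_S-1_G$,

$$
W(S)-W(G)=2v'\Gamma1_G+v'\Gamma v,\qquad v'\Gamma v=2W(S\setminus G)+2W(G\setminus S)-W(S\triangle G).
$$

Part (c) of the assumption gives $|W(S)-W(G)|\le2Mmg\rho(g)+5Mm^2\rho(m)\le7Mmg\rho(g)$. Together with (B.8), this yields $|U(S)-U(G)|\le Cm\rho(n\vee g)$.

It remains to show that $\Psi(S)-\Psi(G)\ge\frac c8Z(S)-CmL$. Call a pair *inner* if both its units lie in $S\cap G$. The other pairs have total weight at most $m$ in each of $\Psi(S,\cdot)$ and $\Psi(G,\cdot)$. By (B.1), every pair satisfies

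$$
\psi_{ij}\ge\tfrac c4(w_{ij}-w_0)_+-C_1L.\tag{B.9}
$$

All pairs in $G$ have the same value $w^*$ of $w_{ij}(\widehat\theta_S)$.

Suppose that $w^*\ge w_0$. Then inner pairs satisfy (B.9) at $\widehat\theta_S$ without the term $-C_1L$. By (B.3), $\Psi(S)\ge\frac c8Z(S)-C_1mL$, while $\Psi(G)\le0$.

Suppose instead that $w^*<w_0$. Then every pair in $G$ has $|\psi_{ij}(\widehat\theta_S)|\le CL$, and inner pairs contribute nothing to the left side of (B.3). We use $\Psi(S)-\Psi(G)\ge\Psi(S,\widehat\theta_S)-\Psi(G,\widehat\theta_S)$. On the right side, the inner pairs contribute at least $-CmL$ by (B.8). The other pairs of $G$ contribute at least $-CmL$. The other pairs of $S$ contribute at least $\frac c8Z(S)-C_1mL$, by (B.9) and (B.3). ∎

**Lemma B.4.** *Let $\mathcal S\ne\mathcal G^0$ have cells of at least two units. Suppose that:*

*(a) $\widehat D(S,S')\ge\lambda\rho(|S|\wedge|S'|)$ for any two cells that meet a common group;*

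*(b) $D_{kl}\ge\lambda\rho(N_k^0\wedge N_l^0)$ for any two groups that meet a common cell.*

*If $\lambda$ exceeds a constant depending only on $c$ and $M$, then $Q(\mathcal S)>Q(\mathcal G^0)$.*

**Proof.** Let $z_i=z_i(S(i))$, so that $e_i(S(i))\le z_i+w_0$. If $j\in G(i)\setminus S(i)$, then (a) and Lemma B.2(ii) give

$$
\lambda\rho(n)\le C_2\{z_i+z_j+2w_0+\rho(n)\},\qquad n=|S(i)|\wedge|S(j)|.
$$

If $j\in S(i)\setminus G(i)$, then (b) and Lemma B.2(i) give the same inequality with $n=|G(i)|\wedge|G(j)|$. Since $w_0\le C\rho(n)$, for large $\lambda$ we obtain $z_i+z_j\ge\lambda\rho(n)/(2C_2)$ in both cases. As $\rho$ is decreasing, Lemma B.1 applies and yields

$$
\sum_iz_i\ge\frac{\lambda R}{10C_2}.\tag{B.10}
$$

By (B.2), $Q(\mathcal S)-Q(\mathcal G^0)=\sum_{S\in\mathcal S}H(S)-\sum_{G\in\mathcal G^0}H(G)$. Apply Lemma B.3(ii) to each matched cell and group, and Lemma B.3(i) to each cell or group without a match.

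The negative terms are sums over the units of unmatched cells, of unmatched groups, and of $S\setminus G$ and $G\setminus S$ for matched $(S,G)$. All these units lie in $\mathcal J$. Each appears at most once through its cell, at a cost of at most $C_3\rho(|S(i)|)$, and at most once through its group, at a cost of at most $C_3\rho(|G(i)|)$. With (B.10),

$$
Q(\mathcal S)-Q(\mathcal G^0)\ge\frac c8\sum_iz_i-2C_3R\ge\Big(\frac{c\lambda}{80C_2}-2C_3\Big)R,
$$

which is positive for large $\lambda$. ∎

**Proof of Theorem 2.** (i) Let $k\ne l$ and $n=N_k^0\wedge N_l^0$. By Lemma B.2(ii), (B.4) and (6),

$$
\widehat D(G_k^0,G_l^0)\ge\tfrac12D_{kl}-C\rho(n)\ge2h(n)-C\rho(n)\ge h(n)\tag{B.11}
$$

if $\lambda_0$ is large. So $\mathcal G^0$ is feasible. Every other feasible partition satisfies the hypotheses of Lemma B.4 with $\lambda=\lambda_0$, and hence has a larger value of $Q$.

(ii)–(iv) Define $A_k$ and $b_k$ as in the proof of Theorem 1, with $X_i-\overline X_{G_k^0}$ in place of $X_i$. When $\widehat{\mathcal G}=\mathcal G^0$,

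$$
\widehat\theta_k-\theta_k^0=A_k^{-1}b_k,\qquad\widehat\mu_k-\mu_k^0=\overline\varepsilon_{G_k^0}-\overline X_{G_k^0}(\widehat\theta_k-\theta_k^0),
$$

$$
NT\widehat\sigma^2=\sum_i\|\varepsilon_i\|^2-\sum_k\big(N_k^0\|\overline\varepsilon_{G_k^0}\|^2+b_k'A_k^{-1}b_k\big).
$$

Each claim follows from the corresponding identity and the stated conditions. ∎

**Proof of Theorem 3.** Work on the events of Assumptions 1′ and 3. We have

$$
y_i-y_j-(X_i-X_j)\widehat\theta_S=s_i(\widehat\theta_S)-s_j(\widehat\theta_S)+\varepsilon_i-\varepsilon_j,\qquad\|X_r'(\varepsilon_i-\varepsilon_j)\|\le2\sqrt{MTL}.
$$

If $S$ lies in one group, (B.4) gives $\|s_i(\widehat\theta_S)-s_j(\widehat\theta_S)\|^2\le CL$, so $S$ passes for large $\lambda$. Conversely, if $S$ passes and $\lambda$ is large, Assumption 3 gives

$$
T\|\theta_{(i)}-\widehat\theta_S\|^2\le C\sqrt\lambda\,L<\lambda L/4\qquad\text{for all }i\in S.\tag{B.12}
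$$

Two groups that satisfy the first inequality in (8) satisfy the first in (7), by (B.12). Two groups that satisfy the second inequality in (8) satisfy the second in (7), by (B.11) with $h=\lambda\rho$. Thus $\mathcal G^0$ is feasible.

Let $\mathcal S$ be another feasible partition. By (B.12), two cells that meet a common group violate the first inequality in (7), so they satisfy the second. Likewise, two groups that meet a common cell violate the first inequality in (8), so they satisfy the second. Lemma B.4 now gives $\widetilde{\mathcal G}=\mathcal G^0$, and (ii)–(iv) follow as before.

Finally, by (B.12), the two units of a set that passes have $T\|\theta_{(i)}-\theta_{(j)}\|^2<\lambda L$. This proves the last statement. ∎

**Proof of Proposition 2.** Constants now depend on $(c_0,M_0,p)$. Stack the $\eta_i$ into a vector $\eta$. For a fixed vector $b$, a fixed matrix $B$ and $x>0$, each of the bounds

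$$
|b'\eta|\le C\|b\|\sqrt x,\qquad|\eta'B\eta-E[\eta'B\eta]|\le C(\|B\|_F\sqrt x+\|B\|x)
$$

fails with probability at most $2e^{-x}$. These are the sub-Gaussian Hoeffding inequality and the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1).

Call the $\varepsilon_i$ and the columns of the $V_i$ *noise vectors*. The inner product of two noise vectors is a quadratic form with $\|B\|\le C$ and $\|B\|_F\le C\sqrt T$. Take $x=4L$, use $L\le T$, and apply a union bound over $O(N^3)$ events. With probability $1-O(1/N)$:

- every inner product of two noise vectors is within $C\sqrt{TL}$ of its mean;
- the inner product of a noise vector with $u$ is at most $C\sqrt L\|u\|$ in absolute value, for every $u$ that is a column of some $\Lambda_j$ or a difference $\mu_k^0-\mu_l^0$.

When $T/L$ is large, this gives Assumption 1, Assumption 1′(b) and the bound on $\|X_i\|$.

For the rank condition, put $a=\theta_{(i)}-\theta$, $b=\theta_{(j)}-\theta$ and $u=\Lambda_ia-\Lambda_jb+\mu_{(i)}-\mu_{(j)}$. Then $s_i-s_j=V_ia-V_jb+u$, and the two facts above give

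$$
\|s_i-s_j\|^2\ge c_0T(\|a\|^2+\|b\|^2)+\|u\|^2-C\sqrt{L/T}\,w_{ij}.
$$

Since $\|\mu_{(i)}-\mu_{(j)}\|^2\le3\|u\|^2+3M_0T(\|a\|^2+\|b\|^2)$, Assumption 1′(a) follows for large $T/L$.

For $|S|=n$, $W(S)$ is a centered quadratic form with $\|B\|\le Cn$ and $\|B\|_F\le Cn\sqrt T$. Taking $x=3nL$ bounds it by $Cn^2\rho(n)$. The total failure probability over all $S$ is at most $\sum_{n\ge1}2N^{n}N^{-3n}=O(1/N)$. For a group of size $g$, the second sum in Assumption 1′(c) is a centered quadratic form with $\|B\|\le C\sqrt g$ and $\|B\|_F\le C\sqrt{gT}$. Taking $x=4L$ bounds it by $Cg\rho(g)$, for all $i$ and $G$, with probability $1-O(1/N)$.

It remains to verify Assumption 3. If $i$ and $j$ share a group, the rank condition gives $a'(X_i-X_j)'(s_i-s_j)\ge2cT\|a\|^2$, which suffices. Otherwise we prove the bound with $\|a\|\vee\|b\|$ in place of $\|a\|$, and by symmetry may assume $\|a\|\ge\|b\|$. Choose $r\ne i$ in the group of $i$. Then $i,j,r$ are distinct and $X_i-X_r=V_i-V_r$. The two facts above and $\|\mu_{(i)}-\mu_{(j)}\|\le C\sqrt T$ give

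$$
\|(X_i-X_r)'(s_i-s_j)\|\ge(c_0T-C\sqrt{TL})\|a\|-C\sqrt{TL}.
$$

The left side is at most twice the maximum in Assumption 3. ∎

**Proof of Proposition 3.** Each unit occurs twice in the objective of Step 1. By (B.2), that objective equals $2\sum_i\|\varepsilon_i\|^2+\sum_iH(\{i,\pi(i)\})$. View $\pi$ as a set of arcs $i\to\pi(i)$ with costs $H(\{i,\pi(i)\})$. By Lemma B.3(i), an arc inside a group has cost at most $C\rho(2)$ in absolute value. For an arc between groups $k$ and $l$ we have $w_{ij}\ge D_{kl}/2$, so by (B.1) its cost is at least $(c\lambda_0-C)\rho(2)$.

Suppose that $\pi$ has $m\ge1$ arcs between groups, and delete them. Each group now consists of cycles and directed paths, where a path may be a single unit. There is one path for each deleted arc leaving the group. Join the paths of each group into one cycle. This creates a fixed point only if the group has exactly one path and that path is a single unit. In that case the group also contains a cycle, because it has at least two units, and we insert the unit into that cycle.

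The result is a permutation without fixed points. We removed the $m$ arcs between groups and at most $m$ other arcs, and added at most $2m$ arcs inside groups. The cost falls by at least $m(c\lambda_0-4C)\rho(2)$, which is positive for large $\lambda_0$. Hence, for the minimizing $\pi$, every $S_i$ lies in one group.

Let $S_i$ and $S_j$ be disjoint. By Lemma B.2(ii) and (B.4), $\widehat D(S_i,S_j)\le C\rho(2)<h(2)$ if they lie in the same group, and $\widehat D(S_i,S_j)\ge2h(2)-C\rho(2)\ge h(2)$ otherwise. So Step 2 links exactly the units that share a group. ∎

## Appendix C: Proofs for Section 5

**Proof of Theorem 4.** We use Fano's inequality in the following form. Suppose that $\iota$ is uniform on $m\ge2$ points and the data have law $P_i$ given $\iota=i$. Then, for any law $P_0$, every estimator of $\iota$ is correct with probability at most $\{\max_i\mathrm{KL}(P_i\|P_0)+\log2\}/\log m$.

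(i), (ii) Let $\iota$ be uniform on $\{n,\dots,N\}$, and let $G_2^0=\{1,\dots,n-1\}\cup\{\iota\}$. The partition determines $\iota$. Independently draw $\mu_2^0\sim N(0,aI_T)$, where $a=0$ in (i) and $a=2\kappa\rho(n)/T$ in (ii). Let $P_i$ be the law of the data given $\iota=i$, with $\mu_2^0$ integrated out. Let $P_0$ be the corresponding law when $G_2^0=\{1,\dots,n-1\}$.

The regressors and $(y_j)_{j\ne i}$ have the same joint law under $P_i$ and $P_0$. Given them, $\mu_2^0\sim N(\widetilde\mu,vI_T)$, where $v=a/\{1+(n-1)a\}$ and $E\|\widetilde\mu\|^2=T(a-v)$. The conditional law of $y_i$ is therefore $N(X_i\theta_2^0+\widetilde\mu,(1+v)I_T)$ under $P_i$ and $N(0,I_T)$ under $P_0$. Since $X_i$ is centered and independent of $\widetilde\mu$,

$$
\mathrm{KL}(P_i\|P_0)=\frac{\kappa L}2+\frac T2\{a-\log(1+v)\}\le\frac{\kappa L}2+\frac T2\,(a\wedge na^2),
$$

where we used $\log(1+v)\ge v/(1+v)=a/(1+na)$.

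If $L\ge\sqrt{TL/n}$, then $Ta\le4\kappa L$. Otherwise $Tna^2\le16\kappa^2L\le4\kappa L$. In either case the divergence is at most $3\kappa L$. There are more than $N/2$ values of $\iota$, so the average probability of success is at most

$$
\frac{3\kappa\log N+\log2}{\log(N/2)}=3\kappa+o(1).
$$

This proves (i). In (ii), Chebyshev's inequality shows that $\kappa\rho(n)\le\|\mu_2^0\|^2\le3\kappa\rho(n)$ with probability at least $1-8/T$. Conditioning on this event multiplies the bound by at most $1+o(1)$, so some $(\iota,\mu_2^0)$ in the event has the stated property.

(iii) Let $\iota$ be uniform on $[N]$, let $G_2^0=\{\iota\}$, and draw $\mu_2^0\sim N(0,I_T)$. Give unit $\iota$ error variance 1 and all other units error variance 2. Once $\mu_2^0$ is integrated out, the $y_{it}$ are independent $N(0,2)$ variables, independent of the regressors, whatever the value of $\iota$. The average probability of success is thus at most $1/N$. Conditioning on $T/2\le\|\mu_2^0\|^2\le3T/2$, as above, completes the proof. ∎
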